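# Second-Order Bounds for Variable-Length Coding over the Gaussian Channel with an Error Guarantee at Every Stop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable-length feedback codes are usually held to an average probability of error. The stopping rule of Papoutsidakis, Piechocki, and Doufexi aims for more: to stop only when the conditional probability of error is at most $\epsilon$. We ask how many messages can be sent under such a requirement. Consider the Gaussian channel with fixed signal-to-noise ratio, an expected energy constraint, fixed $0<\epsilon<1/2$, and average blocklength $l\to\infty$. With full feedback, the answer is
$$\log M=lC+\sqrt{l/2}\;\frac{\varphi(\Phi^{-1}(\epsilon))}{1-\epsilon}+o(\sqrt l).$$
With stop-feedback, the second term is also positive and of order $\sqrt l$. Its coefficient, which we bound but do not determine, is strictly smaller. For the i.i.d. Gaussian ensemble we find the coefficient and the limit law of the decoding time exactly, and we show that this ensemble is suboptimal.

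## I. Introduction

Feedback allows a decoder to wait until it is confident. The usual formulation of variable-length coding does not oblige it to wait, because the error probability is constrained only on average. Polyanskiy et al. [1] showed that then $\log M=lC/(1-\epsilon)+O(\log l)$ for discrete channels, with either stop-feedback or full feedback. Gaussian counterparts appear in [2], [3]. The factor $1/(1-\epsilon)$ comes from guessing at time zero with probability close to $\epsilon$. Yavas [4] proved that, on discrete channels, every first-order optimal code must make nearly blind early decisions.

Papoutsidakis, Piechocki, and Doufexi [5] start from a stricter principle: transmission should end only when the probability of error, given what was received, is at most $\epsilon$. From it they derive a minimum distance stopping rule for Gaussian random codebooks, which they evaluate by simulation. The same principle underlies Forney's erasure decoder [6], the sequential test of Baum and Veeravalli [7], and reliability-based retransmission [8]. In these works it is a means of meeting an average error target. To our knowledge, its own fundamental limit has not been studied.

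This work treats the principle as the definition of a code, which we call *certified*. Let $M_{\rm sf}(l)$ and $M_{\rm fb}(l)$ be the largest sizes of certified codes with stop-feedback and with full feedback, under an expected energy constraint. For fixed signal-to-noise ratio and fixed $0<\epsilon<1/2$, we prove that

$$
0<\frac{\beta}{\sqrt2}\le\liminf_{l\to\infty}\frac{\log M_{\rm sf}(l)-lC}{\sqrt l}\le\limsup_{l\to\infty}\frac{\log M_{\rm sf}(l)-lC}{\sqrt l}<\lim_{l\to\infty}\frac{\log M_{\rm fb}(l)-lC}{\sqrt l}=\frac{\varphi(\Phi^{-1}(\epsilon))}{\sqrt2\,(1-\epsilon)},\tag{1}
$$

where $\beta$ is defined in (5). Thus the factor $1/(1-\epsilon)$ disappears, and a square-root term appears with a positive sign. The two kinds of feedback, which differ by $O(\log l)$ under the average criterion, now differ by order $\sqrt l$.

For the ensemble of [5], the best coefficient is $\beta\sqrt V$, where $V<1/2$ is the channel dispersion. The minimum distance rule of [5] obtains this gain. The relaxed rule evaluated there, which follows only the transmitted codeword, loses all of it.

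The function $\varphi(\Phi^{-1}(\epsilon))$ also arises in variable-length compression with errors [9], where the least likely source strings are discarded. Our full-feedback scheme applies that idea to the noise, and must in addition hide the discarded messages from the receiver. Codeword costs that fluctuate on the square-root scale were used for fixed-length codes in [10].

Section II gives the definitions and Section III the converse. Section IV analyzes random coding with stop-feedback. Section V shows that full feedback attains the converse and that stop-feedback cannot. Numerical values and conclusions follow in Sections VI and VII.

## II. Notation and Definitions

Logarithms are natural. The standard normal density and distribution function are $\varphi$ and $\Phi$. We write $\mathbf X^n$ for the first $n$ entries of a sequence $\mathbf X$. The symbols $o_P$ and $O_P$ denote orders in probability, and "w.h.p." means with probability tending to one.

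The channel is $Y_n=X_n+Z_n$ with independent standard normal $Z_n$. The signal-to-noise ratio $\gamma>0$ and $\epsilon\in(0,1/2)$ are fixed throughout. Let

$$
C=\tfrac12\log(1+\gamma),\quad V=\frac12-\frac1{2(1+\gamma)^2},\quad k=\frac1{1-\epsilon},\quad a=\log\frac{1-\epsilon}{\epsilon},\quad c=\frac{k\,\varphi(\Phi^{-1}(\epsilon))}{\sqrt2}.
$$

**Definition 1.** Let $W$ be uniform on $\{1,\dots,M\}$ and let $U$ be common randomness, with $U$, $W$, $\mathbf Z$ independent. An $(l,M,\epsilon)$ *certified code* consists of:

1. encoders $X_n=f_n(U,W,\mathbf Y^{n-1})$;
2. a stopping time $\tau$ of $\mathscr G_n=\sigma(U,\mathbf Y^n)$ with $\mathbb E[\tau]\le l$ and $\mathbb E\|\mathbf X^\tau\|^2\le l\gamma$;
3. a $\mathscr G_\tau$-measurable estimate $\hat W$ with $\pi_\tau(\hat W)\ge1-\epsilon$ almost surely, where $\pi_n(j)=P(W=j\mid\mathscr G_n)$.

It is a *stop-feedback* code if $f_n$ does not depend on $\mathbf Y^{n-1}$.

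The energy constraint is that of [3]. The limiting power constraint of [5] does not restrict any finite prefix, so it cannot support a converse. In proofs, inputs and outputs are defined for all $n$, including $n>\tau$.

The information density is split as

$$
\imath_n=A_n+B_n,\qquad A_n=nC+\frac{\|\mathbf Y^n\|^2}{2(1+\gamma)}-\frac n2,\qquad B_n=\frac{n-\|\mathbf Z^n\|^2}{2}.\tag{2}
$$

The receiver observes $A_n$ but not $B_n$. Weighting by $e^{-\imath_n}$ makes $Y_1,\dots,Y_n$ i.i.d. $\mathcal N(0,1+\gamma)$ and independent of $(U,W)$. This gives the standard inequality

$$
\mathbb E\big[1\{\hat W=W\}e^{-\imath_\tau}\big]\le 1/M.\tag{3}
$$

A certified code also satisfies

$$
P(F)\le k\,P(F,\ \hat W=W)\qquad\text{for all }F\in\mathscr G_\tau.\tag{4}
$$

Let $P_0$ be the law with i.i.d. $\mathcal N(0,\gamma)$ inputs. Under $P_0$, $\imath_n$ is a random walk whose steps have a density, mean $C$, variance $\gamma/(1+\gamma)$, and all moments. We use two facts of renewal theory [11], [12].

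- **(R1)** The overshoot at the first passage over a level $v$ converges in law as $v\to\infty$. The limit $R_\infty$ has a continuous law and mean at most $\mathbb E_0[\imath_1^2]/(2C)$.
- **(R2)** Uniformly in $v\ge0$, $\sum_{n\ge0}P_0(\imath_n\le v)\le v/C+O(1)$.

Define

$$
\chi=\mathbb E[e^{-R_\infty}],\qquad\theta=\frac{\chi\,\epsilon}{1-\epsilon},\qquad\beta=\int_{-\infty}^{\infty}\big(\Phi(x)-\Phi(x)^{1+\theta}\big)\,dx>0.\tag{5}
$$

## III. General Converse Bound

**Theorem 1.** *Every $(l,M,\epsilon)$ certified code, with or without full feedback, satisfies*

$$
\log M\le lC+\sqrt{\frac{\epsilon\,l}{2(1-\epsilon)}}+\log\frac1{1-\epsilon}.\tag{6}
$$

*Moreover, $\log M_{\rm fb}(l)\le lC+c\sqrt l+o(\sqrt l)$.*

*Proof.* Let $D=1\{\hat W=W\}/\pi_\tau(\hat W)$. Then $0\le D\le k$ and $\mathbb E[D\mid\mathscr G_\tau]=1$. Since $\mathbb E\|\mathbf Y^\tau\|^2=\mathbb E\|\mathbf X^\tau\|^2+\mathbb E[\tau]$,

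$$
\mathbb E[DA_\tau]=\mathbb E[A_\tau]=\Big(C-\frac{\gamma}{2(1+\gamma)}\Big)\mathbb E[\tau]+\frac{\mathbb E\|\mathbf X^\tau\|^2}{2(1+\gamma)}\le lC,
$$

because both coefficients are positive. By (3), $\mathbb E[De^{-\imath_\tau}]\le k/M$. Jensen's inequality gives

$$
\log(M/k)\le\mathbb E[D\imath_\tau]\le lC+\mathbb E[DB_\tau].\tag{7}
$$

Wald's identities give $\mathbb E[B_\tau]=0$ and $\mathbb E[B_\tau^2]\le l/2$. Since $\operatorname{Var}D\le k-1$, the Cauchy–Schwarz inequality proves (6).

For the second claim, take codes with $l\to\infty$ and $\log M\ge lC$. We first show that $\tau/l\to1$ in probability. Inequality (3) also holds with any reference variance $s>0$ in place of $1+\gamma$. This replaces $A_n$ by $A_n^{(s)}=\frac n2(\log s-1)+\|\mathbf Y^n\|^2/(2s)$. By (4), (3), and Chebyshev's inequality for $B_\tau$,

$$
P\big(A^{(s)}_\tau\le\log M-2r\sqrt l\big)\le k\big(1/(2r^2)+e^{-r\sqrt l}\big),\qquad r>0.\tag{8}
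$$

The stopped martingale $\|\mathbf Y^\tau\|^2-\|\mathbf X^\tau\|^2-\tau$ has second moment $O(l)$. Hence any subsequential limit in law $(T,E)$ of the tight pair $(\tau,\|\mathbf X^\tau\|^2)/l$ satisfies, almost surely,

$$
\psi(s):=\frac T2(\log s-1)+\frac{T+E}{2s}\ge C\qquad\text{for all }s>0.
$$

On the other hand, $\mathbb E[T]\le1$ and $\mathbb E[E]\le\gamma$ give $\mathbb E[\psi(1+\gamma)]\le C$. Therefore $\psi(1+\gamma)=C$ and $\psi'(1+\gamma)=0$ almost surely. The second equation gives $E=\gamma T$, and the first then gives $T=1$.

Together with $\mathbb E[\tau]\le l$, this implies $\mathbb E[(B_\tau-B_{\lfloor l\rfloor})^2]=\frac12\mathbb E|\tau-\lfloor l\rfloor|=o(l)$. Thus $B_\tau/\sqrt l$ converges in law to $\mathcal N(0,1/2)$ and is bounded in $L^2$. With $b=\sqrt{l/2}\,\Phi^{-1}(\epsilon)$, we have the identity

$$
\mathbb E[DB_\tau]=b+k\,\mathbb E[(B_\tau-b)^+]-\mathbb E\big[\,|D-k1\{B_\tau>b\}|\,|B_\tau-b|\,\big].\tag{9}
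$$

The first two terms on the right sum to $c\sqrt l+o(\sqrt l)$. Substitution in (7) completes the proof. ∎

The proof also works with $\sigma(\tau,\mathbf Y^\tau)$ in place of $\mathscr G_\tau$. The bounds therefore hold even if the conditional error probability is averaged over the random codebook.

## IV. Random Coding with Stop-Feedback

For a given encoder, no certified decoder stops before

$$
\tau^*=\min\{n:\max_j\pi_n(j)\ge1-\epsilon\},
$$

and stopping at $\tau^*$ is certified. We analyze $\tau^*$ for a family of ensembles that contains the one in [5]. Let

$$
N=\frac{\log M}{C},\qquad m=\lfloor N-N^{2/3}\rfloor,\qquad t_n=\frac{C(n-N)}{\sqrt N},\qquad e(\mathbf x)=\frac{\|\mathbf x^m\|^2-m\gamma}{\gamma\sqrt{2N}}.
$$

Let $h$ be even, continuous, bounded, and bounded below by a positive constant, with $\int h\varphi=1$. In the *$h$-ensemble*, the codewords $\mathbf X_1,\dots,\mathbf X_M$ are independent. Each has density $H=h(e(\mathbf x))/\mathbb E_0[h(e(\mathbf X))]$ with respect to the i.i.d. $\mathcal N(0,\gamma)$ law. The ensemble of [5] is $h\equiv1$.

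By symmetry, take $W=1$. The law of $(\mathbf X_1,\mathbf Y)$ is $HP_0$, so its probabilities agree with those under $P_0$ up to constant factors. Put

$$
\xi=-B_m/\sqrt N,\qquad\zeta=(A_m-mC)/\sqrt N,\qquad\omega=\xi-\zeta.
$$

By the central limit theorem, $(e(\mathbf X_1),\xi,\zeta,\omega)$ converges in law, with all moments, to $(e_*,\xi_*,\zeta_*,\omega_*)$, where

$$
\zeta_*=\frac{\xi_*+\sqrt\gamma\,G+\gamma e_*/\sqrt2}{1+\gamma},\qquad\omega_*=\xi_*-\zeta_*.\tag{10}
$$

Here $\xi_*\sim\mathcal N(0,1/2)$, $G\sim\mathcal N(0,1)$, and $e_*$ with density $h\varphi$ are independent. Let $S(t|z)=P(\omega_*>t\mid\zeta_*=z)$.

**Theorem 2.** *For each fixed $h$, as $M\to\infty$,*

$$
P(t_{\tau^*}>t)\to\mathbb E\big[S(t|\zeta_*)^{1+\theta}\big]\qquad\text{for every real }t,\tag{11}
$$

$$
C\,\mathbb E[\tau^*]=\log M-g(h)\sqrt N+o(\sqrt N),\qquad g(h)=\mathbb E\int\big(S(t|\zeta_*)-S(t|\zeta_*)^{1+\theta}\big)dt.\tag{12}
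$$

*Furthermore, $g(1)=\beta\sqrt V$ and $\sup_h g(h)\ge\beta/\sqrt2$. Consequently,*
$$\log M_{\rm sf}(l)\ge lC+\beta\sqrt{l/2}-o(\sqrt l).$$

Given the output energy, the limit in (11) is the minimum of "$1+\theta$ independent copies" of the time needed by the transmitted word. The wrong words supply the extra $\theta$ copies.

*Proof.* Give word $j$ the weight $L_{j,n}=e^{\imath_n(j)}/M$, where $\imath_n(j)$ is (2) with $\mathbf Y-\mathbf X_j$ in place of $\mathbf Z$. Define $\xi_j$ by the same substitution. The posterior $\pi_n(j)$ is proportional to $L_{j,n}$.

Fix $K\ge1$ and the window $\mathcal W=\{n:|t_n|\le K\}$. Kolmogorov's inequality gives

$$
\log L_{1,n}=\sqrt N(t_n-\omega)+O_P(N^{1/3})\quad\text{uniformly for }m\le n\le\max\mathcal W.\tag{13}
$$

For $n\ge m$ and $\psi\ge0$, Bayes' rule gives

$$
M\,\mathbb E[\psi(\mathbf X_2^n,\mathbf Y)\mid\mathbf Y]=\mathbb E_0[H\psi(\mathbf X_1^n,\mathbf Y)/L_{1,n}\mid\mathbf Y].\tag{14}
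$$

For $h\equiv1$ this holds for all $n$.

Let $\rho(z)$ be the ratio of the density of $\zeta_*$ to its density for $h\equiv1$. It lies between $\inf h$ and $\sup h$. Put $\Sigma(t)=\rho(\zeta)S(t|\zeta)$, and define

$$
T_j(u)=\inf\{n\in\mathcal W:L_{j,n}\ge e^u\Sigma(t_n)\},\qquad T(u)=\min_jT_j(u),
$$

with $\inf\emptyset=\infty$. Call a word *heavy* at time $n$ if its weight exceeds $\delta=N^{-1/8}$, and *light* otherwise. Let $Q_n$ be the total weight of the light wrong words. The following lemmas are proved in the appendices.

**Lemma 1.** *For fixed $K$, $u$, and $x$:*

- *(a) $\sup_t|\mathbb E_0[H1\{\omega>t\}\mid\mathbf Y]-\Sigma(t)|=o_P(1)$.*
- *(b) $\max_{n\in\mathcal W}|Q_n-\Sigma(t_n)|=o_P(1)$.*
- *(c) W.h.p., there is no $n\in\mathcal W$ with $n\le T_1(u)$ at which two words are heavy.*
- *(d) $\pi_m(\{j:\xi_j>x\})=S(x-\zeta|\zeta)+o_P(1)$.*

**Lemma 2.** *For fixed $u$ and $|t|<K$,*
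$$
M\,P(t_{T_2(u)}\le t\mid\mathbf Y)=\chi e^{-u}\log\frac{S(-K|\zeta)}{S(t|\zeta)}+o_P(1).
$$

*Tails.* Let $t\ge1$. By (4), (3), and Kolmogorov's inequality,

$$
P(t_{\tau^*}\le-t)\le kP\Big(\max_{n\le N}(\imath_n-nC)\ge t\sqrt N/2\Big)+ke^{-t\sqrt N/2}=O(t^{-2}).
$$

For the upper tail, take $n=\lfloor N+t\sqrt N/C\rfloor$. The wrong words have mean total weight at most $\sup H$. Markov's inequality and a fourth-moment bound for $\imath_n-nC$ give

$$
P(\tau^*>n)\le P\big(L_{1,n}\le e^{t\sqrt N/2}\big)+e^{a-t\sqrt N/2}\sup H=O(t^{-2}).\tag{15}
$$

Both bounds are uniform for large $M$. Hence $t_{\tau^*}$ is uniformly integrable.

*Limit law.* Fix $\eta>0$. On the window, $\Sigma(t_n)\ge\Sigma(K)$, which is bounded away from zero in probability.

If $\tau^*=n\in\mathcal W$, the decoded word has weight at least $e^a(Q_n-\delta)$. By Lemma 1(b), this exceeds $e^{a-\eta}\Sigma(t_n)$ w.h.p. Conversely, suppose $n=T(a+\eta)<\infty$. By Lemma 1(c), the words other than the crossing one have total weight at most $Q_n+\delta$ w.h.p., so $\tau^*\le n$. Thus, outside an event of probability $O(K^{-2})+o(1)$,

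$$
T(a-\eta)\le\tau^*\le T(a+\eta).\tag{16}
$$

Given $\mathbf Y$, the times $T_j(u)$ are independent. By (13) and Lemma 1(a), $P(t_{T_1(u)}>t\mid\mathbf Y)=S(t|\zeta)+o_P(1)$ for $|t|<K$. Lemma 2 then gives

$$
P(t_{T(u)}>t\mid\mathbf Y)=S(t|\zeta)\left(\frac{S(t|\zeta)}{S(-K|\zeta)}\right)^{\chi e^{-u}}+o_P(1).\tag{17}
$$

Since $\chi e^{-a}=\theta$, letting $M\to\infty$, $\eta\to0$, and $K\to\infty$ proves (11). Uniform integrability and $\mathbb E[\omega_*]=0$ give (12).

*Choice of $h$.* For $h\equiv1$, (10) shows that $\omega_*$ given $\zeta_*$ is normal with variance $V$. Hence $g(1)=\beta\sqrt V$.

For $r>1$, define $h_r$ by
$$h_r(x)\varphi(x)=(1-1/r)(r-|x|)^+/r^2+\varphi(x)/r.$$
As $r\to\infty$, any fixed shift changes the law of $e_*$ by $o(1)$ in total variation. By (10), $\xi_*$ and $\zeta_*$ become independent in total variation. Hence, for each $x$,

$$
S(x-\zeta_*|\zeta_*)=P(\xi_*>x\mid\zeta_*)\to P(\xi_*>x)\quad\text{in probability}.\tag{18}
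$$

Substituting $t=x-\zeta_*$ in (12) and applying Fatou's lemma gives $\liminf_r g(h_r)\ge\beta/\sqrt2$.

*Energy.* Since $\mathbb E[e_*]=0$, we have $\mathbb E\|\mathbf X_1^m\|^2=m\gamma+o(\sqrt N)$. The symbols after time $m$ are i.i.d., so Wald's identity and the lower tail bound give

$$
\mathbb E\|\mathbf X_1^{\tau^*}\|^2\le\mathbb E\|\mathbf X_1^m\|^2+\gamma\,\mathbb E[(\tau^*-m)^+]=\gamma\,\mathbb E[\tau^*]+o(\sqrt N).\tag{19}
$$

The code therefore satisfies Definition 1 with $l=\mathbb E[\tau^*]+o(\sqrt N)$. Inverting (12) proves the last claim. ∎

We now turn to the two rules of [5], with $h\equiv1$. Their function $\lambda$ is the error probability of minimum distance decoding at a fixed time, given the output and the minimum distance. If the nearest word has weight $w$, Bayes' rule gives

$$
\frac{\lambda}{1-\lambda}=\Omega_n(w):=\frac{M-1}{Mw}\cdot\frac{P(L_{1,n}\le w\mid\mathbf Y)}{P(L_{2,n}\le w\mid\mathbf Y)}.
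$$

The minimum distance rule stops at $\bar\tau$, the first $n\ge1$ with $\Omega_n(\max_jL_{j,n})\le e^{-a}$. The bound in [5, Theorem 2] uses the relaxation $\tau_{\rm rel}$, the first $n\ge1$ with $\Omega_n(L_{1,n})\le e^{-a}$. The next theorem concerns only their durations. It does not assert that they are certified.

**Theorem 3.** *For $h\equiv1$, as $M\to\infty$, we have $\bar\tau-\tau^*=o_P(\sqrt N)$ and*

$$
C\,\mathbb E[\bar\tau]\le\log M-\beta\sqrt{VN}+o(\sqrt N),\qquad C\,\mathbb E[\tau_{\rm rel}]\ge\log M-O(\log N).
$$

*Proof.* By (14), $\Omega_n(w)=(M-1)\mathbb E[L_{2,n}/w\mid L_{2,n}\le w,\mathbf Y]$. A non-central chi-squared density with at least two degrees of freedom is log-concave [13]. For $n\ge2$, the conditional distribution function of $\log L_{2,n}$ is therefore log-concave, which makes $\Omega_n$ non-increasing.

At time one, $P(\bar\tau=1)$ is at most $k$ times the probability that the nearest word is correct. This tends to zero by (3).

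Let $F$ be the event that $L_{1,n}\ge e^{a-1}$ for some $n$ before the window. Then $P(F)=O(K^{-2})$. If $P(F\mid\mathbf Y)\le1/2$ and $M\ge4$, then $\Omega_n(e^{a-1})>e^{-a}$ for all such $n$. Stopping at such an $n\ge2$ then requires some word to reach weight $e^{a-1}$. By (14), applied at the first passage, this has probability at most $(1+e^{1-a})P(F)$. So $P(t_{\bar\tau}<-K)=O(K^{-2})+o(1)$.

Next, $P(L_{2,n}>w\mid\mathbf Y)\le1/(Mw)$. Hence $\bar\tau\le n$ whenever $L_{1,n}\ge e^a+1$, and $\bar\tau$ has the $O(t^{-2})$ upper tail of (15). The same inequality, with (13) and Lemma 1(a), gives $\Omega_n(e^u\Sigma(t_n))=e^{-u}+o_P(1)$ uniformly on $\mathcal W$.

By monotonicity, $\bar\tau$ therefore satisfies (16). By (17), the scaled limit laws of the two ends of (16) merge as $\eta\to0$. This proves $\bar\tau-\tau^*=o_P(\sqrt N)$. Uniform integrability of the positive part of $t_{\bar\tau}$ gives the bound on its mean.

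For $\tau_{\rm rel}$, the probability $P(L_{1,n}\le w\mid\mathbf Y)$ evaluated at $w=L_{1,n}$ is uniform on $[0,1]$. Except with probability $2N^{-2}$, it exceeds $N^{-3}$ for all $n\le2N$. In that case $\tau_{\rm rel}\ge\min(T,2N)$, where $T$ is the first passage of $\imath_n$ over $v=\log(M-1)-3\log N$. Wald's identity gives $C\,\mathbb E[T]\ge v$, and a fourth-moment bound gives $\mathbb E[(T-2N)^+]\to0$. ∎

## V. Full Feedback

Equality in (9) requires the errors to fall on the noisiest fraction $\epsilon$ of the transmissions. The receiver must also be unable to recognize those transmissions. An encoder that sees the noise can arrange both, by impersonating a more likely message when the noise is large.

**Theorem 4.** $\log M_{\rm fb}(l)=lC+c\sqrt l+o(\sqrt l)$.

*Proof.* By Theorem 1, only achievability is needed. Fix $0<\epsilon_0<\epsilon_1<\epsilon$. Put $k_1=1/(1-\epsilon_1)$, and choose $x_0$ with $P(\xi_*>x_0)=\epsilon_0$.

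*First phase.* Send the first $m$ symbols of $\mathbf X_W$ from the $h_r$-ensemble. Both terminals then know $\pi_m$ and the list $\mathcal L=\{j:\xi_j\le x_0\}$.

*Merging.* Give each $j\in\mathcal L$ a bin of capacity $(k_1-1)\pi_m(j)$. Place each message $i\notin\mathcal L$ in turn, with size $\pi_m(i)$, in the first bin where it fits. Let $\phi$ fix $\mathcal L$ and send every other message to the owner of its bin. If some message does not fit, let $\phi$ be the identity instead.

Put $W'=\phi(W)$ and $q(j)=\pi_m(\phi^{-1}(j))$. In both cases, every $j$ in the range of $\phi$ satisfies $\phi(j)=j$ and

$$
\pi_m(j)\le q(j)\le k_1\pi_m(j).\tag{20}
$$

Every message outside $\mathcal L$ has size less than $p_0=\pi_m(j)e^{-\sqrt N(x_0-\xi_j)}$, a quantity that does not depend on $j$. If the packing fails, every bin has less than $p_0$ of room left. Hence $k_1\pi_m(\mathcal L)\le1+|\mathcal L|p_0$. Moreover,

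$$
\mathbb E[|\mathcal L|p_0]=\mathbb E\big[e^{-\sqrt N(x_0-\xi)}1\{\xi\le x_0\}\big]\to0.
$$

Failure therefore implies $\pi_m(\mathcal L^c)\ge\epsilon_1-o_P(1)$. Let $p_r$ be the upper limit of the failure probability as $M\to\infty$. By Lemma 1(d) and (18), $p_r\to0$ as $r\to\infty$.

*Second phase.* From time $m+1$ on, send the symbols of $\mathbf X_{W'}$. Stop at the first $n\ge m$ for which $P(W'=j\mid\mathscr G_n)\ge k_1(1-\epsilon)$ for some $j$, and output that $j$. This threshold is less than one. The second-phase outputs depend on $W$ only through $W'$, so (20) gives

$$
\pi_\tau(j)=P(W'=j\mid\mathscr G_\tau)\,\pi_m(j)/q(j)\ge1-\epsilon.
$$

The code is thus certified.

*Duration.* The second phase transmits a message with non-uniform prior $q$, as in [14]. Let $a_1$ be the log-odds of its threshold, and let $\imath'_n$ be the information density of its first $n$ symbols. The codeword tails are independent of the first phase. Markov's inequality for the total likelihood of the competitors gives

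$$
P(\tau>m+n)\le\mathbb E\min\{1,\ e^{a_1-\imath'_n}/q(W')\}.
$$

For $E$ standard exponential, $\min\{1,e^{v-x}\}=P(x\le v+E)$. Summing over $n$ and using (R2) and (20) yields

$$
C\,\mathbb E[\tau]\le mC-\mathbb E[\log\pi_m(W')]+O(1)=\log M+\sqrt N\,\mathbb E[\xi_{W'}-\zeta]+\mathbb E\log\sum_jL_{j,m}+O(1).
$$

Here $\mathbb E[\zeta]\to0$. By Jensen's inequality, the last expectation is at most $\mathbb E[(\imath_m-\log M)^+]+O(1)=o(\sqrt N)$.

It remains to bound $\mathbb E[\xi_{W'}]$. It equals $\mathbb E[D_1\xi]$, where $D_1=q(W)/\pi_m(W)$ lies in $[0,k_1]$ and has mean one. Unless the packing fails, $D_1=0$ on $\{\xi>x_0\}$. Hence

$$
\limsup_{M\to\infty}\mathbb E|D_1-k_11\{\xi\le x_0\}|\le d:=k_1(1-\epsilon_0)-1+2k_1p_r.
$$

The Cauchy–Schwarz inequality now gives

$$
\limsup_{M\to\infty}\mathbb E[\xi_{W'}]\le-\frac{k_1\varphi(\Phi^{-1}(\epsilon_0))}{\sqrt2}+\sqrt{k_1d/2}.
$$

The right side tends to $-c$ when $r\to\infty$ and then $\epsilon_0,\epsilon_1\uparrow\epsilon$. The expected energy is $\gamma\,\mathbb E[\tau]+o(\sqrt N)$, as in (19). ∎

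The next theorem covers all stop-feedback codes, random or structured.

**Theorem 5.** $\displaystyle\limsup_{l\to\infty}\frac{\log M_{\rm sf}(l)-lC}{\sqrt l}<c$.

*Proof.* Otherwise, there is a sequence of certified stop-feedback codes with $\log M=lC+c\sqrt l+o(\sqrt l)$. We show that their decoded words must lie close to the transmitted ones. We then obtain a contradiction by shrinking the noise.

*Step 1: consequences of equality.* We use the notation of Theorem 1, whose proof gives $\tau/l\to1$ in probability. The inequalities in (7) are now tight up to $o(\sqrt l)$, and the last term of (9) is $o(\sqrt l)$. Thus $D-k1\{B_\tau>b\}=o_P(1)$. Since $D$ is either zero or at least one:

(i) W.h.p., $\hat W=W$ if and only if $B_\tau>b$.

It follows that $\mathbb E[\pi_\tau(\hat W)]\to1-\epsilon$. Since the codes are certified:

(ii) $\pi_\tau(\hat W)=1-\epsilon+o_P(1)$.

Also, $\mathbb E[D(\imath_\tau-\log M)]=o(\sqrt l)$, while $\mathbb E[D(\log M-\imath_\tau)^+]\le k$ by (3). Hence:

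(iii) $1\{\hat W=W\}(\imath_\tau-\log M)=o_P(\sqrt l)$.

Write $\imath_n=\kappa_n+J_n$, where

$$
\kappa_n=nC+\frac{\|\mathbf X^n\|^2-n\gamma}{2(1+\gamma)},\qquad J_n=\frac{\langle\mathbf X^n,\mathbf Z^n\rangle+\gamma B_n}{1+\gamma}.
$$

With stop-feedback, $\kappa_n$ is a function of $(U,W)$. Its increments are at least $C-\gamma/(2+2\gamma)>0$. By (8) and $\mathbb E[A_\tau]\le\log M$, we have $\mathbb E|A_\tau-\log M|=O(\sqrt l)$. Both $B_\tau$ and $J_\tau$ have second moment $O(l)$, so:

(iv) $\kappa_\tau=\log M+O_P(\sqrt l)$.

Let $\nu=\min\{n:\kappa_n\ge\log M-l^{2/3}\}$, which is a function of $(U,W)$. W.h.p., $0\le\kappa_\tau-\kappa_\nu\le2l^{2/3}$. Given $(U,W)$, the processes $B$ and $J$ are martingales whose increment variances are at most a constant times the increments of $\kappa$. Kolmogorov's inequality gives:

(v) $B_\tau-B_\nu$ and $J_\tau-J_\nu$ are $o_P(\sqrt l)$, and $\nu/l\to1$ in probability.

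Let $\mathbf x^n(j)$ be the codeword prefix of message $j$, and put $\Delta=\mathbf x^\tau(\hat W)-\mathbf x^\tau(W)$. Define

$$
\Lambda=\log\frac{\pi_\tau(\hat W)}{\pi_\tau(W)}=\langle\mathbf Z^\tau,\Delta\rangle-\tfrac12\|\Delta\|^2=\mathbb E[DB_\tau\mid\mathscr G_\tau]-B_\tau.
$$

The last equality holds because $\mathbb E[DB_\tau\mid\mathscr G_\tau]=(\tau-\|\mathbf Y^\tau-\mathbf x^\tau(\hat W)\|^2)/2$. We have $\Lambda\ge0$, $\mathbb E[\Lambda]=c\sqrt l+o(\sqrt l)$, and $\mathbb E[\Lambda^2]=O(l)$. By the Paley–Zygmund inequality, there is $p>0$ such that, for large $l$,

$$
P(\Lambda\ge c\sqrt l/2)\ge p.\tag{21}
$$

*Step 2: $\|\Delta\|^2=o_P(l)$.* Fix $n$, $(U,W)$, and the direction $\mathbf v$ of $\mathbf Z^n$. Put $\Delta_j=\mathbf x^n(j)-\mathbf x^n(W)$. As a function of $r=\|\mathbf Z^n\|$,

$$
F_n(r):=\log\frac{1-\pi_n(W)}{\pi_n(W)}=\log\sum_{j\ne W}\exp\big(r\langle\mathbf v,\Delta_j\rangle-\tfrac12\|\Delta_j\|^2\big)
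$$

is convex. On $\{\hat W=W\}$, differentiation at $n=\tau$ gives

$$
rF'_\tau(r)=\Gamma:=\frac{\mathbb E[\frac12\|\Delta\|^2-\Lambda\mid\mathscr G_\tau]}{1-\pi_\tau(\hat W)}.
$$

Fix $\eta,\alpha,K>0$. W.h.p., $\|\mathbf Z^\tau\|\le2\sqrt l$. By (ii), up to an event of vanishing probability, $\{\hat W=W,\ \Gamma\ge\eta l\}$ implies

$$
|F_n(r)+a|\le\alpha\quad\text{and}\quad F_n'(r)\ge\eta\sqrt l/2\tag{22}
$$

at $n=\tau$. For each fixed $n$, convexity confines the solutions $r$ of (22) to an interval of length at most $4\alpha/(\eta\sqrt l)$. The norm $\|\mathbf Z^n\|$ is independent of $(U,W,\mathbf v)$, and its density is bounded uniformly in $n$. Given $(U,W)$, only $O(K\sqrt l)$ values of $n$ satisfy $|\kappa_n-\log M|\le K\sqrt l$. A union bound and (4) give

$$
P(\Gamma\ge\eta l)\le O(K\alpha/\eta)+kP(|\kappa_\tau-\log M|>K\sqrt l)+o(1).
$$

Let $l\to\infty$, $\alpha\to0$, and $K\to\infty$, using (iv). Then $\Gamma^+=o_P(l)$. Since $\mathbb E[\Lambda]=O(\sqrt l)$, we obtain $\mathbb E[\|\Delta\|^2\mid\mathscr G_\tau]=o_P(l)$, which proves the claim.

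*Step 3: shrinking the noise.* Fix $s>0$. Run the code again with the same $(U,W)$, and with noise $Z'_i=(1-s/\sqrt l)Z_i$ for $i\le2l$ and $Z'_i=Z_i$ afterwards. Primes now refer to this run. The relative entropy of the law of $\mathbf Z'$ with respect to that of $\mathbf Z$ is bounded in $l$. Events of vanishing probability therefore keep vanishing probability, and (i), (iii), and (v) hold in the second run.

The sequence $\kappa$ and the time $\nu$ are common to both runs. Direct calculation gives

$$
B'_\nu=B_\nu+s\sqrt l+o_P(\sqrt l),\qquad J'_\nu=J_\nu+\frac{\gamma s}{1+\gamma}\sqrt l+o_P(\sqrt l).
$$

On $\{\hat W'=W\}$, (iii) and (v) give $\kappa_{\tau'}=\log M-J'_\nu+o_P(\sqrt l)$. The variables $B_\nu$, $J_\nu$, and $\kappa_\tau-\log M$ are $O_P(\sqrt l)$ and do not depend on $s$. Using (i), we can therefore fix $s$ so large that, for large $l$,

$$
P(\hat W'=W,\ \tau'<\tau)\ge1-p/2.\tag{23}
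$$

Now inspect the second run at the stopping time $\tau$ of the first. W.h.p. $\tau\le2l$, and then Step 2 gives

$$
\log\frac{\pi'_\tau(\hat W)}{\pi'_\tau(W)}=\Big(1-\frac s{\sqrt l}\Big)\Lambda-\frac{s\|\Delta\|^2}{2\sqrt l}=\Lambda-o_P(\sqrt l).
$$

By (21) and (23), the event

$$
\hat W'=W\quad\text{and}\quad\inf_{n\ge\tau'}\pi'_n(W)\le e^{-c\sqrt l/4}\tag{24}
$$

has probability at least $p/2-o(1)$.

In the first run, however, $1/\pi_n(W)$ is a non-negative martingale given $(U,W)$. It is at most $k$ at a correct stop. By the maximal inequality, the unprimed version of (24) has probability at most $ke^{-c\sqrt l/4}$. Hence (24) has vanishing probability, a contradiction. ∎

Theorems 2, 4, and 5 together prove (1).

## VI. Numerical Analysis

Take $\gamma=1$, so that $C\approx0.3466$ and $V=3/8$. By (R1) and Jensen's inequality, $\chi\ge\exp(-(C^2+\frac12)/(2C))>0.4$. As a function of $\theta$, $\beta$ is concave, vanishes at $0$, and equals $1/\sqrt\pi$ at $1$. Hence $\beta\ge\theta/\sqrt\pi$. The table lists the resulting coefficients of $\sqrt l$, in nats.

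| $\epsilon$ | Stop-feedback, lower bound | Full feedback, $c$ | Finite-length bound (6) |
|---|---|---|---|
| $10^{-1}$ | 0.017 | 0.138 | 0.236 |
| $10^{-2}$ | 0.0016 | 0.0190 | 0.0711 |
| $10^{-3}$ | 0.00015 | 0.00238 | 0.0224 |

For $\epsilon=0.1$ and $l=1000$, (6) limits a certified code to $354.2$ nats. The average-error converse of [2] allows $385.4$ nats. For $\epsilon=10^{-3}$, the value used in [5], $c\sqrt l$ stays below $0.08$ nats up to $l=1000$. The square-root term lost by the relaxation in [5] is therefore very small at that operating point, although it is unbounded in $l$.

## VII. Conclusions

An error guarantee at every stop changes both leading terms of the Gaussian variable-length coding limit. For fixed $0<\epsilon<1/2$ and an expected energy constraint, the optimal rate tends to $C$ from above, at distance of order $1/\sqrt l$. With full feedback, the coefficient is explicit and independent of the signal-to-noise ratio. With stop-feedback, it is positive and strictly smaller, and the i.i.d. Gaussian ensemble does not attain it. Its exact value over all stop-feedback codes remains open, and the proof of Theorem 5 does not quantify the gap.

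## Appendix A. Proof of Lemma 1

Under $P_0$ and given $\mathbf Y$, the input symbols are independent with laws $\mathcal N(\frac{\gamma}{1+\gamma}Y_i,\frac\gamma{1+\gamma})$. The pair $(e(\mathbf X_1),\omega)$ is a normalized sum of quadratic functions of them. Its conditional mean is a fixed vector times $\zeta$. By the law of large numbers for the $Y_i$, its conditional covariance converges almost surely, and its Lyapunov ratio is $O(N^{-1/2})$.

The conditional law of the centered pair thus converges almost surely to a Gaussian law. This is the centered law of $(e_*,\omega_*)$ given $\zeta_*$ for $h\equiv1$. Since $h$ is bounded and continuous and $\zeta$ is tight, (a) follows. Uniformity in $t$ holds because both sides are monotone and the limit is continuous.

Apply the Berry–Esseen theorem to $\imath_m$ given $\mathbf Y$. Later increments are conditionally independent of $\imath_m$. Hence there is a constant $c_1$ such that, w.h.p.,

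$$
P_0(v\le\log L_{1,n}\le v+1\mid\mathbf Y)\le c_1/\sqrt N\qquad\text{for all }v\text{ and all }n\ge m.\tag{25}
$$

On this event, summing over unit intervals in (14) gives

$$
M\,P(L_{2,n}>\delta\mid\mathbf Y)=O\Big(\frac1{\delta\sqrt N}\Big),\qquad M\,\mathbb E[L_{2,n}^21\{L_{2,n}\le\delta\}\mid\mathbf Y]=O\Big(\frac\delta{\sqrt N}\Big).\tag{26}
$$

For (b), (14) gives $\mathbb E[Q_n\mid\mathbf Y]=\frac{M-1}M\mathbb E_0[H1\{L_{1,n}\le\delta\}\mid\mathbf Y]$. By (13) and (a), this equals $\Sigma(t_n)+o_P(1)$ uniformly on $\mathcal W$. The words are independent given $\mathbf Y$, so (26) gives $\sum_{n\in\mathcal W}\operatorname{Var}(Q_n\mid\mathbf Y)=O(\delta)$. Chebyshev's inequality and a union bound prove (b).

For (c), (26) shows that two wrong words are simultaneously heavy somewhere in $\mathcal W$ with conditional probability $O(1/(\delta^2\sqrt N))=o(1)$. Within $\mathcal W$ and before $T_1(u)$, we have $L_{1,n}\le e^u\sup h$. By (25), the number of times $n\le T_1(u)$ in $\mathcal W$ at which word 1 is heavy has conditional mean $O(\log N)$. A wrong word is heavy at one of these times with conditional probability $O(\log N/(\delta\sqrt N))=o(1)$.

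For (d), no word is heavy at time $m$ w.h.p., by (13) and (26). Repeat the mean and variance calculation of (b) at time $m$. The total weight is $\rho(\zeta)+o_P(1)$, and the weight of the words with $\xi_j>x$ is $\Sigma(x-\zeta)+o_P(1)$. Their ratio gives (d). ∎

## Appendix B. Proof of Lemma 2

Write $T_1=T_1(u)$. Summing (14) over the values of the crossing time gives

$$
M\,P(t_{T_2(u)}\le t\mid\mathbf Y)=\mathbb E_0\big[H1\{t_{T_1}\le t\}/L_{1,T_1}\mid\mathbf Y\big].\tag{27}
$$

Since $\zeta$ is tight, we may restrict it to a compact interval. The integrand is then bounded. Changing it on an event of vanishing probability changes (27) by $o_P(1)$.

The limit law of $\omega$ is continuous. By (13), the indicator vanishes w.h.p. on $\{\omega>t\}$, and $L_{1,T_1}\to\infty$ in probability on $\{\omega<-K\}$. It remains to treat $-K<\omega<t$.

Let $T'$ be the first $n\ge m$ at which $\log L_{1,n}$ reaches the level $v=u+\log\Sigma(\omega)$, and let $R$ be the overshoot. This level is determined at time $m$, when the walk is of order $N^{2/3}$ below it. By (13), $t_{T'}$ and $t_{T_1}$ both equal $\omega+o_P(1)$. At such times, the two boundaries differ by $o_P(1)$.

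For fixed $\eta>0$, it follows that $T'=T_1$ w.h.p. on the event that the overshoot over $v-\eta$ exceeds $2\eta$. By (R1), the limiting probability of that event tends to one as $\eta\to0$. Thus (27) equals

$$
\mathbb E_0[\Psi e^{-R}\mid\mathbf Y]+o_P(1),\qquad\Psi=\frac{He^{-u}1\{-K<\omega<t\}}{\Sigma(\omega)}.
$$

To replace $e^{-R}$ by $\chi$ conditionally on $\mathbf Y$, draw a second input from $P_0(\cdot\mid\mathbf Y)$, conditionally independent of the first. Mark its quantities with tildes. Then

$$
\mathbb E_0\Big[\mathbb E_0[\Psi(e^{-R}-\chi)\mid\mathbf Y]^2\Big]=\mathbb E_0\big[\Psi\tilde\Psi(e^{-R}-\chi)(e^{-\tilde R}-\chi)\big].\tag{28}
$$

The triples $(X_i,\tilde X_i,Y_i)$ are i.i.d., so both information densities are random walks in their joint filtration. The difference $\omega-\tilde\omega$ converges in law to $\mathcal N(0,2V)$.

On $\{\Psi\tilde\Psi\ne0\}$, consider the time $\min(T',\tilde T')$. By (13), the lagging walk is then $\sqrt N|\omega-\tilde\omega|+o_P(\sqrt N)$ below its level, and this distance diverges in probability. At that time, $\Psi$, $\tilde\Psi$, and the leading walk's overshoot are known. By the strong Markov property and (R1), the conditional mean of the remaining factor in (28) tends to zero. Hence (28) tends to zero.

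Finally, Lemma 1(a) gives

$$
\mathbb E_0[\Psi\mid\mathbf Y]=e^{-u}\int_{-K}^t\frac{-d\Sigma(s)}{\Sigma(s)}+o_P(1)=e^{-u}\log\frac{S(-K|\zeta)}{S(t|\zeta)}+o_P(1),
$$

which completes the proof. ∎
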